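# Two states suffice to show that modified policy iteration is not strongly polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a simpler proof of the theorem of Feinberg, Huang and Scherrer that generalized optimistic policy iteration is not strongly polynomial for discounted dynamic programming. The proof uses a deterministic rent-or-buy problem with two states and three state–action pairs, the smallest possible size. It rests on one identity and requires no formula for the iterates.

*Keywords:* Markov decision process; modified policy iteration; optimistic policy iteration; strongly polynomial

## 1. Introduction

Policy iteration (PI) and value iteration (VI) both find optimal policies for discounted Markov decision processes (MDPs) [8, Ch. 6], but their worst cases differ. Fix the discount factor. Ye [14] showed that Howard's PI is then strongly polynomial: a polynomial in the number $m$ of state–action pairs bounds its count of arithmetic operations. For VI, Tseng [12] obtained a polynomial bound that also involves the bit-size of the data, and Feinberg and Huang [3] showed that VI is not strongly polynomial.

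Between the two methods lie algorithms that evaluate each policy only approximately. They include modified policy iteration (MPI) [9], λ-policy iteration (λPI) [2, Section 2.3.1], and optimistic policy iteration (OPI) [11]. Feinberg, Huang and Scherrer [4] combined them into *generalized optimistic policy iteration* (G-OPI), and proved that G-OPI is not strongly polynomial when all of its evaluation steps are inexact. Their proof, the only earlier one known to us, is already short. It uses three states and four state–action pairs, sums geometric series to obtain the iterates at an auxiliary state in closed form, and compares the result with the reward of a suboptimal action.

This note proves their results (Theorem 1 and Corollary 2) without the auxiliary state or the closed form. The only free parameter of our example is the price of an action that the algorithm fails to select. We can therefore run the algorithm as if that action were absent, check that one number stays positive, and choose the price afterwards. The example has minimum size, and the argument extends to any initial function and to adaptive evaluation rules (Remarks 1–3).

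Several ingredients come from earlier work. The idea of making the gap between two actions smaller than the remaining evaluation error is used in [3,4], and the use of the inequality $E[\beta^{N_j}]>0$ is taken from [4]. Our example can be obtained from the three-state example for VI of Littman, Dean and Kaelbling [6, Section 4.3] by merging their decision state with their costly absorbing state and adjusting the costs. The resulting graph is familiar from undiscounted shortest path problems [1, Ch. 3], and the names of the actions come from the ski-rental problem.

On exact policy evaluation, we mention that Ye's bound was sharpened by Hansen, Miltersen and Zwick [5] and by Scherrer [10]. When the discount factor is part of the input, Zhong and Ye [15] recently showed that Howard's PI can take exponentially many iterations even on deterministic MDPs. Here the discount factor is arbitrary but fixed.

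## 2. Generalized optimistic policy iteration

Section 2.1 fixes the notation. Section 2.2 recalls the algorithm from [4] and states the results.

### 2.1. Discounted-reward criterion

An MDP consists of a finite state set $\mathbb X$, finite nonempty action sets $A(x)$, rewards $r(x,a)$, and transition probabilities $p(y|x,a)$. It has $m:=\sum_x|A(x)|$ state–action pairs, and it is *deterministic* if every transition probability is 0 or 1. A *policy* $\phi$ assigns an action $\phi(x)\in A(x)$ to each state $x$. For a discount factor $\beta\in(0,1)$, its value is

$$v_\beta(x,\phi):=\mathbb E_x^\phi\sum_{t=0}^\infty\beta^t r(x_t,a_t),$$

where the process starts at $x$ and follows $\phi$. A policy is *optimal* if it maximizes this value at every state.

For $v:\mathbb X\to\mathbb R$, put

$$T_\phi v(x):=r(x,\phi(x))+\beta\sum_{y\in\mathbb X}p(y|x,\phi(x))v(y),\qquad Tv(x):=\max_\phi T_\phi v(x).$$

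We write $T_\phi^n$ for the $n$-fold iterate of $T_\phi$, and set $T_\phi^\infty v:=\lim_{n\to\infty}T_\phi^nv=v_\beta(\cdot,\phi)$ and $\beta^\infty:=0$.

### 2.2. The algorithm

**Algorithm 1** (G-OPI [4]). The parameters are random variables $N_1,N_2,\dots$ with values in $\{1,2,\dots\}\cup\{\infty\}$. Probabilities and expectations involving them are denoted by $P$ and $E$. Starting from a function $V_0:\mathbb X\to\mathbb R$, iteration $j=1,2,\dots$ selects any policy $\phi^j$ with

$$T_{\phi^j}V_{j-1}=TV_{j-1}. \tag{1}$$

If $TV_{j-1}=V_{j-1}$, the algorithm stops and returns $\phi^j$. If not, it continues with

$$V_j:=E\big[T_{\phi^j}^{N_j}V_{j-1}\big]. \tag{2}$$

The following is [4, Theorem 1], with its quantifiers made explicit and with the smallest instance reduced from $m=4$ to $m=3$.

**Theorem 1.** *Fix $\beta\in(0,1)$, and suppose that $P\{N_j<\infty\}>0$ for every $j$. For all integers $m\ge3$ and $k\ge1$, there is a deterministic MDP with $m-1$ states and $m$ state–action pairs on which G-OPI, started from $V_0=0$, selects a nonoptimal policy in each of the iterations $1,\dots,k$.*

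*Since $k$ may be any function of $m$, the number of iterations required to find an optimal policy can grow arbitrarily fast with $m$, and G-OPI is not strongly polynomial.*

**Corollary 2** ([4]). *None of VI, MPI, λPI and OPI is strongly polynomial.*

Howard's PI is the case $N_j\equiv\infty$, which the hypothesis excludes.

## 3. Proofs

**Example 1** (Rent or buy). There are two states. State 2 is absorbing and has a single action, with reward 0. At state 1 one may *rent*, which has reward $-(1-\beta)$ and leaves the state unchanged, or *buy* at a price $c<1$, which has reward $-c$ and leads to state 2. See Fig. 1.

```
 rent: -(1-β)                  0
    ┌───┐                    ┌───┐
    │   ▼       buy: -c      ▼   │
    └──(1)─────────────────►(2)──┘
```

*Fig. 1. The three state–action pairs of Example 1 and their rewards.*

Let $\rho$ be the policy that rents. Renting forever has discounted cost 1 and buying costs $c<1$, so $\rho$ is not optimal. Since $T_\rho v(1)=-(1-\beta)+\beta v(1)$, every function $v$ satisfies

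$$1+T_\rho v(1)=\beta\,\big(1+v(1)\big). \tag{3}$$

**Proof of Theorem 1.** In Example 1, let $U_0:=0$ and $U_j:=E[T_\rho^{N_j}U_{j-1}]$ be the iterates obtained by always selecting $\rho$. They vanish at state 2, and they do not depend on $c$ because $\rho$ never buys.

By (3), the $j$th update multiplies $1+U_{j-1}(1)$ by $E[\beta^{N_j}]$, which is positive because $P\{N_j<\infty\}>0$. Hence $U_j(1)>-1$ for all $j$, and so $T_\rho U_j(1)>-1$ by (3). We may therefore choose $c<1$ so close to 1 that

$$T_\rho U_j(1)>-c\qquad\text{for } j=0,\dots,k-1.$$

The two sides are the values of renting and of buying in the maximum that defines $TU_j(1)$. Thus, if $j\le k$ and $V_{j-1}=U_{j-1}$, then (1) forces $\phi^j=\rho$. The algorithm does not stop, since by (3) a fixed point of $T_\rho$ equals $-1$ at state 1, and so (2) gives $V_j=U_j$. As $V_0=U_0$, it follows that $\phi^1=\dots=\phi^k=\rho$.

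This settles $m=3$. For larger $m$, add $m-3$ isolated copies of state 2. ∎

**Proof of Corollary 2.** Each of the four algorithms is G-OPI with every $N_j$ almost surely finite, so Theorem 1 applies. Indeed, $N_j=1$ for VI, and $N_j$ is a finite constant for MPI. For λPI, $P\{N_j=n\}=(1-\lambda_j)\lambda_j^{n-1}$ with $\lambda_j\in[0,1)$. For OPI, $N_j$ has an arbitrary distribution on the positive integers. ∎

The price $c$ can be chosen rational, so all the data are rational when $\beta$ is. The remaining remarks are not needed for the proofs above.

**Remark 1** (Minimum size). If there is only one state, then $\phi^1$ maximizes the one-step reward and is optimal. If there are at least two states and $m\le2$, then there is only one policy. Hence neither the number of states nor the number of state–action pairs in Example 1 can be reduced.

**Remark 2** (Other initial functions). Theorem 1 holds for any prescribed initial function $w$ in place of 0. Add $w(x)-\beta w(y)$ to the reward of each transition $x\to y$. The new operators satisfy $T'_\phi(v+w)=T_\phi v+w$ for all $\phi$ and $v$. All policy values are therefore shifted by $w$, so $\rho$ is still not optimal. Likewise, the run from $w$ in the new MDP is the run from 0 in the old one, shifted by $w$, and it selects the same policies. This transformation is the reward shaping of Ng, Harada and Russell [7], whose link with initialization was observed by Wiewiora [13].

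**Remark 3** (Adaptive evaluation). The distribution of $N_j$ may be allowed to depend on $V_0,\dots,V_{j-1}$ and on the rewards and transitions of the actions used by $\phi^1,\dots,\phi^j$, provided that it always gives positive probability to finite values. The functions $U_j$ still do not depend on $c$, so the proof is unchanged. This covers the version of MPI that applies $T_{\phi^j}$ until two successive approximations differ by less than a prescribed positive tolerance.
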